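# Disentangling Discrete Latent Variables from Approximate Fits: A Sharp Threshold and a Lattice-Based Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent binary latent variables seen through an unknown bijection are generically identifiable from one domain, provided the observed distribution is matched exactly. We ask what remains when each of $K$ domains is matched only to total variation $\epsilon$. For $D$ nearly fair latent bits and one-to-one mappings, the threshold is $K\log_2(1/\epsilon)=D$, to leading order for small errors. Below it, every choice of domains with bounded biases admits an entangled fit. Above it, an explicit choice of domains forces every fit to recover every latent variable. Inverse-polynomial accuracy therefore requires order $D/\log D$ domains.

Our main result is that, under a standard lattice assumption, efficient learners escape this bound. For overlapping, randomly perturbed domains, an entangled fit yields a solution to the Short Integer Solution problem. Hence, for any $\alpha>0$, with $D^\alpha$ domains and $\epsilon=D^{-1/2-5\alpha}$, a polynomial-time learner returns an entangled fit only with negligible probability. Under a subexponential assumption, polylogarithmically many domains suffice. The mappings may be noisy and the fit may have extra latent variables, as long as both latent states can be decoded from the observations, the true one efficiently. An unconditional construction shows that this guarantee fails with $o(\log D)$ domains.

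## 1 Introduction

Identifiability theorems justify reading a learned representation as a description of the world: a model that reproduces the data must have found the true latent variables. For continuous variables and unrestricted mappings this is false, because measure-preserving maps can mix the variables without changing the data (Hyvärinen & Pajunen, 1999). Data from several domains restore identifiability. The standard theorems use a number of domains linear in the number $D$ of latent variables (Hyvärinen et al., 2019; Khemakhem et al., 2020).

Discrete variables appear to be easier. The paper *Learning Discrete Latent Models from Discrete Observations* (henceforth LDLM) observes that, under a one-to-one mapping, the marginals of independent binary latent variables are identifiable with no condition on the number of domains. Painsky et al. (2016) give an algorithm that reads these marginals from the sorted probability table, and warn that it is sensitive to error. If the $2^D$ probabilities are distinct, the mapping is determined as well, up to the order and signs of the variables. For noisy mappings, LDLM first identifies the $2^D$ latent states and then uses independence to recover the marginals.

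Applications need more than states and marginals. To say that one disease causes a symptom, we must know in which states that disease is present. Moreover, a trained model never matches the data exactly. Exact identifiability need not survive approximation (Buchholz et al., 2023, Appendix E), and robust results are known for restricted mappings such as near-isometries (Buchholz & Schölkopf, 2024). For discrete models, Zhang et al. (2026) recover individual variables under conditions on the measurement graph. To our knowledge, no earlier work determines the trade-off between domains and accuracy for unrestricted discrete mappings, or derives disentanglement from a hardness assumption.

In this paper we do both. First, we show that for one-to-one mappings a domain fitted to accuracy $\epsilon$ is worth $\log_2(1/\epsilon)$ bits of latent entropy, to leading order. Next, for flexible mappings, we show that four samples from an entangled fit reveal an approximate integer relation among the domain parameters. Finding such relations is a hard lattice problem (Ajtai, 1996; Vafa & Vaikuntanathan, 2025). Thus, under lattice assumptions, there is a wide range of $K$ in which entangled fits exist but no efficient learner finds one. Finally, we construct entangled fits efficiently when $K=o(\log D)$.

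## 2 Problem Statement

We write $\log$ for the base-2 logarithm, $H_2$ for the binary entropy function, and $\mathrm{TV}$ for total variation distance.

**Model Setting**

- In domain $k\in\{1,\dots,K\}$, the latent vector $\mathbf Z\in\{\pm1\}^D$ has the product distribution $P_k(z)\propto\exp(\theta_k\cdot z)$. The vectors $\theta_k$ are the rows of a matrix $\Theta$.
- The observation $\mathbf X\in\{0,1\}^N$ is drawn from a mechanism $A(x\mid z)$ shared by all domains. Its distribution in domain $k$ is $p_k$.
- An encoder $g:\{0,1\}^N\to\{\pm1\}^D$ is *$\epsilon$-accurate* if $\Pr[g(\mathbf X)\ne\mathbf Z]\le\epsilon$ in every domain.

**Assumption 1.** *All entries satisfy $|\theta_{kj}|\le1$.*

Each value of each $Z_j$ then has probability above $1/9$, and $H(Z_j)>1/2$.

**Definition 1** (Fit). *An $\epsilon$-fit is a second model with latent vector $\mathbf Y\in\{\pm1\}^{\hat D}$, arbitrary product priors $Q_1,\dots,Q_K$, a shared mechanism $\hat A$, and an encoder $\hat g$ that is $\epsilon$-accurate for this second model. Its observed distributions must satisfy $\mathrm{TV}(p_k,\hat p_k)\le\epsilon$ for every $k$.*

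Some condition on the encoder is necessary. Otherwise a model could store the domain index in its latent bits and let its mechanism sample $p_k$.

**Definition 2** (Disentanglement). *Fix $0<\delta\le1/20$. A fit is disentangled if for every $j$ there are an index $\pi(j)$ and a sign $s_j$ such that, in domain 1 of the true model,*
$$\Pr\big[Z_j\ne s_j\,\hat g(\mathbf X)_{\pi(j)}\big]\le\delta .$$
*Otherwise the fit is spurious.*

The map $\pi$ is automatically injective, because for $j\neq j'$ the product $Z_jZ_{j'}$ takes each value with probability above $1/9>2\delta$.

We study two questions:

- How large must $K$ be for spurious $\epsilon$-fits not to exist?
- How large must $K$ be for efficient learners not to find them?

## 3 Identifiability with One-to-One Mapping

In this section $\mathbf X=f(\mathbf Z)$, and the fit generates $\hat f(\mathbf Y)$. Both maps are bijections, and the encoders are their inverses. The learned representation is $h(\mathbf Z)$, where $h=\hat f^{-1}\circ f$ permutes $\{\pm1\}^D$. The fitting condition is $\mathrm{TV}(h_*P_k,Q_k)\le\epsilon$, where $h_*P_k$ is the law of $h(\mathbf Z)$ in domain $k$.

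**Theorem 1.** *Let $D$ exceed an absolute constant and let $0<\epsilon\le1$. For every $K$ and every $\Theta$ satisfying Assumption 1, there is a permutation $h$ such that, in every domain, $\mathrm{TV}(h_*P_k,P_k)\le\epsilon$ and*
$$\sum_{j=1}^D\ \max_{|S|\le D/200} I\big(Z_j;\,h(\mathbf Z)_S\big)\ \le\ K\log\frac{17}{\epsilon}+\log D. \tag{1}$$

When the right side is $o(D)$, a typical true variable is nearly independent of every set of $D/200$ learned variables. In a disentangled fit, by contrast, Fano's inequality makes the $j$-th term at least $H(Z_j)-H_2(\delta)$ in domain 1. This gives a lower bound.

**Corollary 1.** *In the setting of Theorem 1, a spurious $\epsilon$-fit exists unless*
$$K\log(17/\epsilon)\ \ge\ H(P_1)-D\,H_2(\delta)-\log D .$$
*For large $D$ the right side exceeds $D/5$.*

In particular, when $K=o(D)$, telling the true model from one fixed spurious model takes $2^{\Omega(D/K)}$ samples.

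**Remark 1.** The construction applies to every mechanism. Put $\hat A(\cdot\mid h(z))=A(\cdot\mid z)$ and $Q_k=P_k$. The observed distributions move by at most $\epsilon$. Conditional independence of the observations is preserved, as are the ranks of their conditional probability matrices. If $g$ is $\epsilon$-accurate, then $\hat g=h\circ g$ completes a $2\epsilon$-fit. Adding observed variables therefore does not remove the ambiguity.

### 3.1 With Designed Domains

**Theorem 2.** *For every $\gamma>0$ there is $c=c(\gamma,\delta)>0$ with the following property. For all $D$ and $K$ there is an explicit $\Theta$, with $\|\theta_k\|_1\le1/2$ and $H(P_k)\ge D-2$, for which every one-to-one $\epsilon$-fit with*
$$\epsilon\le c\,2^{-(1+\gamma)D/K}$$
*is disentangled.*

The two theorems match. Fix $a>0$, let $\epsilon=D^{-a}$, and consider priors satisfying Assumption 1 with $H(P_1)=(1-o(1))D$. The least number of domains that can exclude all spurious one-to-one fits lies between
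$$\big(1-H_2(\delta)-o(1)\big)\frac{D}{a\log D}\qquad\text{and}\qquad\big(1+o(1)\big)\frac{D}{a\log D}.$$

## 4 Identifiability with Flexible Mapping

We now allow all fits of Definition 1. Both mechanisms may be noisy, $\hat D$ is arbitrary, and the observations need not be conditionally independent. We take $K\ge2$ and fix a constant $R\ge1$.

**Assumption 2.**

1. *The domains overlap: $\|\theta_k-\theta_1\|_2\le R$ for all $k$.*
2. *The true model has an $\epsilon$-accurate encoder $g$.*

### 4.1 Statistical Identifiability

Every product distribution $Q$ satisfies
$$Q(u,w)\,Q(u',w')=Q(u,w')\,Q(u',w), \tag{2}$$
where $u,u'$ are values of the first $i$ coordinates and $w,w'$ are values of the rest. This is the discrete form of the vanishing cross-derivatives used by Hyvärinen et al. (2019). It suggests a four-query test of the kind used in direct-sum testing (Dinur & Golubev, 2019).

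**Definition 3** (Splice test). *For a cut $i\in\{0,\dots,\hat D\}$, draw $y^1=(u,w)$ and $y^2=(u',w')$ independently from $Q_1$. Set $y^3=(u,w')$ and $y^4=(u',w)$. Draw $x^a\sim\hat A(\cdot\mid y^a)$ independently for $a=1,\dots,4$, and output*
$$v=\tfrac12\big(g(x^1)+g(x^2)-g(x^3)-g(x^4)\big)\in\{0,\pm1,\pm2\}^D .$$

The test generates observations with the *fitted* model and decodes them with the *true* encoder.

**Theorem 3.** *There is $c_0=c_0(\delta,R)>0$ with the following property. Let Assumptions 1 and 2 hold, let $0<\eta\le1$, and let $\epsilon\le c_0\eta/K^2$. For every spurious $\epsilon$-fit there is a cut at which the splice test gives*
$$v\ne0\quad\text{and}\quad|(\theta_k-\theta_1)\cdot v|\le\eta\ \text{ for all }k \tag{3}$$
*with probability at least $\delta^2/100$.*

We apply this to domains whose parameters have arbitrary leading digits and random trailing digits.

**Assumption 3.** *Let $D\ge2$, and let $\tau$ be the largest power of two not exceeding $D^{-1/2}$.*

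1. *Fix any $\bar\theta_k\in(\tau\mathbb Z)^D$ with $\|\bar\theta_k\|_\infty\le1/2$ and $\|\bar\theta_k-\bar\theta_1\|_2\le R-1$. Set $\theta_1=\bar\theta_1$ and $\theta_k=\bar\theta_k+\tau\xi_k$ for $k\ge2$, where the $\xi_k$ are independent and uniform on $[0,1)^D$.*
2. *The mechanism $A$ and encoder $g$ are fixed, and $g$ is $\epsilon$-accurate for all values of the $\xi_k$.*

This implies Assumptions 1 and 2.

**Corollary 2.** *Under Assumption 3, with $K=\lceil5D/\log D\rceil$ and $\epsilon=D^{-3}$, a spurious $\epsilon$-fit exists with probability at most $2^{-\Omega(D)}$.*

*Proof.* For large $D$, Theorem 3 applies with $\eta=1/D$. For a fixed integer vector $v\neq0$, each $\xi_k\cdot v$ has density at most 1. So some $v\in\{0,\pm1,\pm2\}^D$ satisfies (3) with probability at most $5^D(2\eta/\tau)^{K-1}\le2^{(\log5-5/2+o(1))D}$. ∎

### 4.2 Computational Identifiability

With far fewer domains, solutions of (3) exist but are hard to find.

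**Definition 4** (Learner). *A learner of size $T$ is a randomized circuit with at most $T$ gates. It reads $\Theta$ to $T$ binary places and may depend arbitrarily on $A$, $g$ and the $\bar\theta_k$. It outputs circuits that sample a prior $Q_1$ and a mechanism $\hat A$. It finds a spurious fit if these belong to some spurious $\epsilon$-fit.*

If $A$ has an efficient sampler, a learner can simulate training data up to negligible error. The definition then covers polynomial-time training of any efficiently samplable model.

The Short Integer Solution problem $\mathrm{SIS}(n,m,q,\beta)$ asks, given a uniform $M\in\mathbb Z_q^{n\times m}$, for a nonzero $s\in\mathbb Z^m$ with $Ms\equiv0\pmod q$ and $\|s\|_2\le\beta$.

**Theorem 4.** *Let $t\ge1$ be an integer with $n=(K-1)t\ge9$, and let $q$ be the least power of two with $q\ge2Dn^2$. Let Assumption 3 hold with*
$$\epsilon\le\frac{c_0\,\tau\,q^{1-t}}{n^2K^2},$$
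*and let $g$ have a circuit of size $T$. If a learner of size $T$ finds a spurious $\epsilon$-fit with probability $p$, then a circuit of size $\mathrm{poly}(T,D,n)$ solves $\mathrm{SIS}(n,n+D,q,q/n)$ with probability at least $p\delta^2/400$.*

Theorem 4 is unconditional. We combine it with one of two hardness assumptions.

**Assumption 4.** *For polynomially bounded $m(n)$ and $q(n)$, polynomial-size circuits solve $\mathrm{SIS}(n,m,q,q/n)$ only with probability $n^{-\omega(1)}$.*

**Assumption 5.** *There is $\lambda>0$ such that, for all large $n$ and all $m,q\le2^{n^\lambda}$, no circuit of size $2^{n^\lambda}$ solves $\mathrm{SIS}(n,m,q,q/n)$ with probability $2^{-n^\lambda}$ or more.*

Assumption 4 follows from the worst-case hardness of lattice problems (Appendix A.1.1). Assumption 5 is its subexponential version.

**Corollary 3.** *Let Assumption 3 hold, let $g$ have polynomial size, and fix $\alpha>0$. In each case below, every polynomial-size learner finds a spurious $\epsilon$-fit with probability $D^{-\omega(1)}$.*

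1. *Under Assumption 4: $K=\lceil D^\alpha\rceil$ and $\epsilon\le D^{-1/2-5\alpha}$.*
2. *Under Assumption 4: $K=2$ and $\epsilon\le2^{-D^\alpha}$.*
3. *Under Assumption 5: $K=\lceil\log^{2/\lambda}D\rceil+1$ and $\epsilon\le D^{-1/2-\alpha}$.*

*Proof.* Apply Theorem 4 with $t=1$ in cases 1 and 3, and with $t=\lceil D^{\alpha/2}\rceil$ in case 2. Its condition on $\epsilon$ holds for large $D$. In cases 1 and 2, $D$ is polynomial in $n$. In case 3, $2^{n^\lambda}\ge D^{\log D}$. ∎

For $\alpha<1$, the instances in case 1 do have spurious fits, with observed error only $2^{-\Omega(D^{1-\alpha})}$, by Theorem 1 and Remark 1. The guarantee comes from the limit on computation.

The exponent $1/2$ cannot be lowered, whatever the number of domains. Take $\mathbf X=\mathbf Z$ up to coding and all $\bar\theta_k=0$. Replacing $z_1$ by $z_1z_2$ changes each $\ln P_k(z)$ by at most $2\tau$, and so gives a spurious $2D^{-1/2}$-fit.

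#### 4.2.1 With Too Few Domains

**Theorem 5.** *Let $D$ exceed an absolute constant. Suppose $\|\theta_k\|_2\le1$ for all $k$, $\epsilon\le1/D$, and*
$$K\log(1/\epsilon)\le\tfrac1{200}\log^2D .$$
*There is an involution $h$ of $\{\pm1\}^D$, computable from $\Theta$ in time $\mathrm{poly}(D)$, such that in every domain $\mathrm{TV}(h_*P_k,P_k)\le\epsilon$ and*
$$\frac1D\sum_{j=1}^D\max_i\big|\mathbb E[Z_j\,h(\mathbf Z)_i]\big|\le D^{-1/40}.$$

For a disentangled fit this average is at least $1-2\delta$ in domain 1. The theorem covers Assumption 3 with all $\bar\theta_k=0$. So at inverse-polynomial accuracy, no hardness assumption can bring Corollary 3 down to $o(\log D)$ domains.

## 5 Discussion

At inverse-polynomial accuracy, the results are as follows.

1. One-to-one mapping + Assumption 1: excluding all spurious fits takes $\Omega(D/\log D)$ domains.
2. One-to-one mapping + designed, nearly fair domains: this bound is attained, with matching leading constant as $\delta\to0$.
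3. Flexible mapping + Assumption 3: $O(D/\log D)$ domains exclude all spurious fits at $\epsilon=D^{-3}$, with high probability.
4. Flexible mapping + efficient encoder + Assumptions 3, 4: $D^\alpha$ domains suffice for efficient learners at $\epsilon=D^{-1/2-5\alpha}$.
5. Flexible mapping + efficient encoder + Assumptions 3, 5: polylogarithmically many domains suffice for efficient learners at $\epsilon=D^{-1/2-\alpha}$.
6. Efficient one-to-one mapping + $\|\theta_k\|_2\le1$: with $o(\log D)$ domains, an efficient learner can find a spurious fit.

Like other identifiability theorems, these results describe a successful fit and do not provide a way to find one. They are asymptotic, and we report no experiments. The positive results do not cover strongly separated domains or latent states that cannot be decoded. The exact power of $\log D$ between items 5 and 6 remains open.

# A Appendix

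## A.1 Background Knowledge

### A.1.1 Lattice Problems

The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors in an $n$-dimensional lattice, with the longest as short as possible. Micciancio & Peikert (2013), building on Ajtai (1996), prove the following. Let $m=\mathrm{poly}(n)$, $\beta\ge1$ and $q\ge\beta n^\kappa$ for a constant $\kappa>0$. Then solving $\mathrm{SIS}(n,m,q,\beta)$ with non-negligible probability is at least as hard as approximating SIVP in the worst case within a factor $\mathrm{poly}(n,\beta)$. Taking $\kappa=1$, Assumption 4 holds if polynomial-factor SIVP is hard for polynomial-size circuits.

### A.1.2 Product Distributions

For $P_\theta(z)\propto e^{\theta\cdot z}$ we have
$$\sum_z\frac{P_\theta(z)^2}{P_{\theta'}(z)}\le\exp\big(\|\theta-\theta'\|_2^2\big). \tag{4}$$
Indeed, the left side is $\exp(\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta'))$, where $\psi(\theta)=\sum_j\ln(2\cosh\theta_j)$ has Hessian at most the identity.

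Let $\mathbf Y$ have a product distribution on $\{\pm1\}^{\hat D}$. Let $F$ be a function of $\mathbf Y$, possibly randomized with fresh coins at each evaluation. For a cut $i$, take independent copies $(u,w)$ and $(u',w')$ of $\mathbf Y$, and define
$$\square_iF=F(u,w)+F(u',w')-F(u,w')-F(u',w),$$
$$a_i(F)=\Pr[F(u,w)\ne F(u',w)],\qquad a_i'(F)=\Pr[F(u,w)\ne F(u,w')].$$

Lemmas 1 and 2 form a variant of the theorem of Friedgut et al. (2002). The moving cut follows Jendrej et al. (2015).

**Lemma 1.** *If $F$ is $\pm1$-valued, then $a_i(F)\,a_i'(F)\le3\Pr[\square_iF\ne0]$.*

*Proof.* Draw $u^0,u^1,u^2,w^0,w^1,w^2$ independently, and evaluate each $F_{rs}=F(u^r,w^s)$ once. The events $F_{02}\ne F_{12}$ and $F_{20}\ne F_{21}$ are independent, with probabilities $a_i$ and $a_i'$. Suppose both occur, and suppose the alternating sums vanish on the three rectangles $\{0,1\}\times\{0,2\}$, $\{0,2\}\times\{0,1\}$ and $\{0,1\}\times\{0,1\}$. The first two rectangles give $F_{10}=F_{01}=-F_{00}$. The third gives $F_{11}=-3F_{00}$, which is impossible. ∎

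**Lemma 2.** *Let $F$ be $\pm1$-valued and take each value with probability at least $1/10$. If $\min(a_i,a_i')\le\sigma<1/20$ at every cut, then $\Pr[F(\mathbf Y)\ne sY_i]\le2\sigma$ for some index $i$ and sign $s$.*

*Proof.* Two independent evaluations differ with probability at least $0.18$, so $a_0'=a_{\hat D}>\sigma$. Hence $a_0\le\sigma$. Let $i\ge1$ be the least index with $a_i>\sigma$. Then $a_{i-1}\le\sigma$ and $a_i'\le\sigma$. By the triangle inequality, resampling every coordinate except $Y_i$ changes $F$ with probability at most $2\sigma$.

Given $Y_i$, these two evaluations are independent and identically distributed. Since $\min(p,1-p)\le2p(1-p)$, some function of $Y_i$ differs from $F$ with probability at most $2\sigma$. That function is not constant, because $2\sigma<1/10$. ∎

**Lemma 3.** *For every $b\ge1$ and $\sigma>0$ there is $\beta>0$ with the following property. Let $F$ be deterministic, with $F(\mathbf Y)$ uniform on $\{0,\dots,2^{d}-1\}$ for some $d\le b$. If $\Pr[\square_iF\ne0]\le\beta$, then every binary digit $G$ of $F$ satisfies $\min(a_i(G),a_i'(G))\le\sigma$.*

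*Proof.* Suppose not. Take counterexamples with $\beta\to0$, with $d$ and the digit position fixed. Fixing a suitable $(u',w')$ gives $F(u,w)=V(u)+W(w)$ with probability at least $1-\beta$. Here $V$ and $W$ are independent integer variables bounded by $2^b$ in absolute value. Along a subsequence their laws converge, and the convolution of the limits is uniform on $\{0,\dots,2^d-1\}$.

Shift $V$ and $W$ by opposite constants so that both limits have least value 0. Their generating polynomials, scaled to have constant term 1, have nonnegative coefficients and satisfy
$$\mu(x)\nu(x)=1+x+\dots+x^{2^d-1}=\prod_{l<d}\big(1+x^{2^l}\big).$$

All coefficients of $\mu$ and $\nu$ are 0 or 1, by the following argument of Krasner & Ranulac (1937). The roots of $\mu$ lie on the unit circle and differ from 1, so $\mu$ is palindromic. The coefficient of $x^{\deg\mu}$ in the product is therefore $\sum_r\mu_r\nu_r=1$, which forces $\mu_r\nu_r=0$ for $r\ge1$. By induction on $r$, the coefficient of $x^r$ gives $\mu_r+\nu_r\in\{0,1\}$.

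Each $1+x^{2^l}$ is irreducible over $\mathbb Q$. Hence $\mu=\prod_{l\in I}(1+x^{2^l})$ for some set $I$, and $\nu$ is the complementary product. With probability tending to 1, the digits of $F$ in $I$ are those of $V(u)$, and the others are those of $W(w)$. Thus $\min(a_i(G),a_i'(G))\to0$, a contradiction. ∎

## A.2 Proofs

### A.2.1 Proof of Theorem 1

If $K\ge D$, the identity satisfies (1), so assume $K<D$. Put $\eta=\epsilon/2$, $\bar P=\frac1K\sum_kP_k$ and $r_k=P_k/\bar P$. Partition the states into cells according to
$$C(z)=\big(\lfloor r_1(z)/\eta\rfloor,\dots,\lfloor r_K(z)/\eta\rfloor,\lfloor\ln\bar P(z)/\eta\rfloor\big).$$

*Permuting within cells preserves the fit.* If $C(z)=C(z')$, then
$$|P_k(z)-P_k(z')|\le\eta\bar P(z)+(e^\eta-1)P_k(z').$$
Summing with $z'=h(z)$ gives $\mathrm{TV}(h_*P_k,P_k)\le3\eta/2\le\epsilon$ for every $h$ that preserves the cells.

*There are few cells.* Since $\sum_kr_k=K$, the first $K$ entries of $C$ sum to one of $K$ integers, each at most $K/\eta$. These entries therefore take at most
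$$K\,\frac{(3K/(2\eta))^{K-1}}{(K-1)!}\le\Big(\frac{3e}{\eta}\Big)^{K-1}\le\Big(\frac{17}{\epsilon}\Big)^{K-1}$$
values, using $K\le2^{K-1}$ and $K^K/K!\le e^{K-1}$. By Assumption 1, $\ln\bar P$ lies in an interval of length $2D$, so the last entry takes at most $6D/\epsilon$ values. As the $Z_j$ are independent, in every domain
$$\sum_jI(Z_j;C(\mathbf Z))\le H(C(\mathbf Z))\le K\log(17/\epsilon)+\log D-1. \tag{5}$$

*A random permutation reveals little beyond the cell.* Let $h$ permute each cell uniformly and independently. It suffices to treat sets $S$ of size $s=\lfloor D/200\rfloor$. Fix $k,j,S$, a sign $a$ and $y\in\{\pm1\}^S$, and consider
$$W=\sum_{z:\,z_j=a}P_k(z)\,\mathbf 1[h(z)_S=y].$$
Distinct indicators have nonpositive covariance, so
$$\operatorname{Var}W\le\sum_zP_k(z)^2\le(1+e^{-2})^{-D}\le e^{-D/8}.$$
By Chebyshev's inequality, $|W-\mathbb EW|>e^{-D/50}$ with probability at most $e^{-0.085D}$. There are at most $2D^2(400e)^{D/200}\le2D^2e^{0.035D}$ choices of $(k,j,S,a,y)$. For large $D$, some $h$ therefore has $|W-\mathbb EW|\le e^{-D/50}$ for all of them.

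Let $\mathbf Z'$ be uniform on the cell of $\mathbf Z$. Then $\mathbb EW=\Pr[Z_j=a,\ \mathbf Z'_S=y]$. The laws of $(Z_j,h(\mathbf Z)_S)$ and $(Z_j,\mathbf Z'_S)$ are thus within $\ell_1$ distance $2^{s+1}e^{-D/50}\le2e^{-D/100}$. Two laws on $m$ points at $\ell_1$ distance $t\le1/2$ have entropies within $t\log(m/t)$ of each other. So for large $D$,
$$I(Z_j;h(\mathbf Z)_S)\le I(Z_j;\mathbf Z'_S)+1/D\le I(Z_j;C(\mathbf Z))+1/D,$$
where the last step is the data-processing inequality. Summing over $j$ and using (5) proves (1). ∎

### A.2.2 Proof of Theorem 2

*The domains.* Let $b=\lceil1/\gamma\rceil$, $B=2^{b+1}$ and $\ell=\lceil D/(Kb)\rceil$, so that $B^\ell\le B\,2^{(1+\gamma)D/K}$. Partition the coordinates into $K\ell$ possibly empty sets of size at most $b$, indexed by pairs $(k,t)$ with $0\le t<\ell$. Let $S_{kt}(z)$ be the integer whose binary digits are the values $(1+z_j)/2$ on set $(k,t)$. Define
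$$L_k=\sum_{t<\ell}B^tS_{kt}\in[0,B^\ell),\qquad P_k\propto\exp(L_k/B^\ell).$$
This is a product distribution with $\|\theta_k\|_1\le1/2$. It lies pointwise between $U/e$ and $eU$, where $U$ is uniform. In particular $H(P_k)\ge D-2$.

*Every $S_{kt}$ passes the test.* Consider an $\epsilon$-fit, and put $\phi=h^{-1}$ and $\rho=1/(16B^\ell)$. Fix $k$, and call $y$ good if $|Q_k(y)/P_k(\phi(y))-1|\le\rho$. Since $\sum_y|Q_k(y)-P_k(\phi(y))|\le2\epsilon$, the remaining points have uniform measure at most $2e\epsilon/\rho\le32ecB$.

Splice two uniform points at any cut $i$. Each of the four resulting points is uniform. Suppose all four are good. Then (2) and the bound $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$ give
$$|\square_i(L_k\circ\phi)|\le8\rho B^\ell=1/2 .$$
The left side is an integer, so $\sum_tB^t\,\square_i(S_{kt}\circ\phi)=0$. Each coefficient in this sum has absolute value less than $B$, so each is zero. Hence, for all $k,t,i$,
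$$\Pr[\square_i(S_{kt}\circ\phi)\ne0]\le128ecB .$$

*Conclusion.* Choose $c$ so that this bound is at most the $\beta$ of Lemma 3 for $\sigma=\delta/6$. Because $\phi$ is a bijection, $S_{kt}\circ\phi$ is uniform on its range under $U$. Lemmas 3 and 2 show that each coordinate of $\phi(y)$ equals a signed coordinate of $y$ outside a set of uniform measure $\delta/3$. Substitute $y=h(z)$. Since $P_1\le eU$, the error in domain 1 is at most $e\delta/3\le\delta$. ∎

### A.2.3 Proof of Theorem 3

*Likelihood ratios agree.* Define
$$m_k(x)=P_k(g(x))\,A(x\mid g(x)),\qquad\hat m_k(x)=Q_k(\hat g(x))\,\hat A(x\mid\hat g(x)).$$
We have $m_k\le p_k$ and $\hat m_k\le\hat p_k$, and both have total mass at least $1-\epsilon$. Hence $\|m_k-\hat m_k\|_1\le4\epsilon$. All the $m_k$ have the same support.

Put $\rho=\eta/8$, and let $E_k$ be the part of this support on which $|\hat m_k/m_k-1|>\rho$. Then $m_k(E_k)\le4\epsilon/\rho$. By Cauchy–Schwarz and (4),
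$$m_1(E_k)^2\le m_k(E_k)\sum_x\frac{m_1(x)^2}{m_k(x)}\le\frac{4\epsilon}{\rho}\sum_z\frac{P_1(z)^2}{P_k(z)}\le\frac{32\,c_0\,e^{R^2}}{K^2}.$$

Call a pair $(y,x)$ good if $\hat g(x)=y$ and $x$ lies in the support but in no $E_k$. In domain 1 of the fitted model, the probability of a good pair is the $\hat m_1$-mass of such $x$. This is at least $1-\kappa$, where
$$\kappa=5c_0+\sqrt{32\,c_0\,e^{R^2}} .$$
Choose $c_0$ so that $4\kappa\le\delta^2/100$.

The mechanisms cancel in the ratios $m_k/m_1$ and $\hat m_k/\hat m_1$, as in Khemakhem et al. (2020). So for a good pair, every $Q_k(y)$ is positive and
$$\Big|\ln\frac{P_k(g(x))}{P_1(g(x))}-\ln\frac{Q_k(y)}{Q_1(y)}\Big|\le4\rho\quad\text{for all }k. \tag{6}$$

*The test outputs an approximate relation.* Each pair $(y^a,x^a)$ in the splice test is distributed as a draw from domain 1 of the fitted model. So all four are good with probability at least $1-\delta^2/100$. In that case, take the alternating sum of the four differences in (6). The $Q$ terms cancel by (2), and the $P$ terms sum to $2(\theta_k-\theta_1)\cdot v$. Thus $|(\theta_k-\theta_1)\cdot v|\le8\rho=\eta$ for all $k$.

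*If the relation is usually zero, the fit is disentangled.* Suppose (3) has probability below $\delta^2/100$ at every cut. Then $\Pr[v\ne0]\le\delta^2/50$ at every cut. Fix $j$, and define the randomized function $F(y)=g(x)_j$ with $x\sim\hat A(\cdot\mid y)$. Since $\square_iF=2v_j$, Lemma 1 gives
$$\min(a_i,a_i')\le\sqrt{3\delta^2/50}\le\delta/4 .$$
The law of $F(\mathbf Y)$ is within total variation $2\epsilon$ of that of $Z_j$, and $\epsilon\le c_0\le\delta^2/2000$. So each value of $F$ has probability at least $1/10$. By Lemma 2, there are $i$ and $s$ with $\Pr[g(\mathbf X)_j\ne sY_i]\le\delta/2$ in the fitted model.

Now replace $\mathbf Y$ by $\hat g(\mathbf X)$, then $\hat p_1$ by $p_1$, then $g(\mathbf X)$ by $\mathbf Z$. Each step costs at most $\epsilon$. In the true model we obtain $\Pr[Z_j\ne s\,\hat g(\mathbf X)_i]\le\delta/2+3\epsilon\le\delta$. This holds for every $j$, so the fit is disentangled. ∎

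### A.2.4 Proof of Theorem 4

Turning a modular matrix into real numbers by appending random digits is standard (see Vafa & Vaikuntanathan, 2025, Section 1.1.3). So is packing several rows into one number.

*Embedding the instance.* Write the SIS matrix as $M=[M_0\mid M_1]$, with $M_0$ square. As $q$ is a power of two, $M_0$ is invertible with probability $\prod_{i\le n}(1-2^{-i})>1/4$. Condition on this event. Then $G=M_0^{-1}M_1$ is uniform in $\{0,\dots,q-1\}^{n\times D}$. Index its rows as $G_{k,l}$, with $2\le k\le K$ and $1\le l\le t$, and set
$$\xi_k=\sum_{l=1}^tq^{-l}G_{k,l}+q^{-t}\zeta_k ,$$
where the $\zeta_k$ are independent and uniform on $[0,1)^D$. The $\xi_k$ have exactly the distribution in Assumption 3. Only the digits that the learner reads need to be generated.

Run the learner, and then run the splice test once at every cut. Apply Theorem 3 with $\eta=\tau q^{1-t}/n^2$. With probability at least $p\delta^2/100$, one of the outputs $v$ satisfies (3).

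*Extracting a solution.* Fix $k\geq2$. The vector $(\bar\theta_k-\bar\theta_1)/\tau$ is integral, so $\xi_k\cdot v$ is within $q^{1-t}/n^2$ of an integer. Multiplying by $q^t$ and using $|\zeta_k\cdot v|\le2D$ gives
$$\sum_{l=1}^tq^{t-l}\,G_{k,l}\cdot v+r_{k,t}\equiv0\pmod{q^t}$$
for an integer $r_{k,t}$ with $|r_{k,t}|\le2D+q/n^2\le2q/n^2$. In particular $G_{k,t}\cdot v+r_{k,t}\equiv0\pmod q$.

The carry $r_{k,t-1}=(G_{k,t}\cdot v+r_{k,t})/q$ has absolute value at most $2D+1\le2q/n^2$. It satisfies the same displayed congruence with $t-1$ in place of $t$. Continuing in this way, we obtain $r\in\mathbb Z^n$ with
$$Gv+r\equiv0\pmod q,\qquad\|r\|_\infty\le2q/n^2 .$$
The solver finds $r$ by reducing $-Gv$ to least absolute residues. The vector $(r,v)$ is nonzero and satisfies $M_0r+M_1v\equiv0\pmod q$. Since $n\ge9$,
$$\|(r,v)\|_2\le2q/n^{3/2}+2\sqrt D\le3q/n^{3/2}\le q/n .$$
The solver checks each candidate and returns a valid one. It succeeds with probability at least $p\delta^2/400$. ∎

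### A.2.5 Proof of Theorem 5

We use the differencing method of Karmarkar & Karp (1982), extended to vectors by Turner et al. (2020). That method finds one balanced signing, whereas we need a bijection that moves most states. We therefore let the state decide whether two vectors are added or subtracted, in the spirit of the iterated pairing of Peres (1992).

Round the entries of $\Theta$ toward zero to dyadic numbers, with error at most $\epsilon/(4D)$. Let $c_j\in[-1,1]^K$ be the rounded columns. Put $L=\lfloor\frac13\log D\rfloor$ and $W=\lfloor D^{1/(3K)}\rfloor$. The hypotheses give $K\le(\log D)/200$. Hence $L\ge\frac14\log D$ and $\log W\ge(\log D)/(4K)$, so
$$W^{L/4}\ge2^{(\log^2D)/(64K)}\ge\epsilon^{-3}. \tag{7}$$

*Building blocks.* Given $z$, we build disjoint blocks of coordinates in $L$ rounds. A block $B$ at level $l$ has $2^l$ coordinates, a leader $b=\min B$, a counter $r\le l$, and a weight $w(B)=z_b\sum_{j\in B}z_jc_j$. We maintain
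$$\|w(B)\|_\infty\le2^lW^{-r}. \tag{8}$$
At level 0 the blocks are singletons with counter 0.

In each round, for each $r$, divide the cube defined by (8) into $W^K$ equal subcubes. Group the blocks by their counter and the subcube containing their weight. Within each group, pair the blocks in order of their leaders, discarding at most one.

Merge each pair $B,B'$, with leaders $b<b'$. The new weight is $w(B)+z_bz_{b'}w(B')$. Increase the counter by one if $z_bz_{b'}=-1$, and otherwise keep it. In both cases (8) holds at the next level.

*The involution.* Let $J(z)$ be the union of the level-$L$ blocks with counter at least $L/4$, and let $\chi(z)=\prod_jz_j$. Define
$$h(z)_j=\begin{cases}\chi(z)\,z_j&j\in J(z),\\ z_j&j\notin J(z).\end{cases}$$
The block construction reads $z$ only through the queried products $z_bz_{b'}$. Negating whole level-$L$ blocks preserves all these products. It also preserves $\chi$, because the blocks have even size. So $J(h(z))=J(z)$ and $\chi(h(z))=\chi(z)$, and $h$ is an involution. It is computable in polynomial time.

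*The fit.* There are at most $D/2^L$ final blocks. By (7), (8) and the rounding bound,
$$|\theta_k\cdot(h(z)-z)|\le2D\epsilon^3+\epsilon/2\le\epsilon .$$
Thus $\mathrm{TV}(h_*P_k,P_k)\le1-e^{-\epsilon}\le\epsilon$.

*Most coordinates lie in $J$.* At most $LW^K2^L\le LD^{2/3}$ coordinates are discarded in total. Let $z$ be uniform. Each query joins two components of the forest of earlier queries, so its answer is a fresh fair sign.

Fix $j$, and list the answers at the merges of its block, adding fresh fair signs if the block is discarded. These are $L$ independent fair signs. By Hoeffding's inequality, fewer than $L/4$ are negative with probability at most $e^{-L/8}$. Therefore, under the uniform distribution $U$,
$$\frac1D\sum_jU[j\notin J]\le LD^{-1/3}+e^{-L/8}=O(D^{-0.06}).$$
By Cauchy–Schwarz and (4), $P_k(E)\le\sqrt{e\,U(E)}$ for every event $E$. So the same average under $P_k$ is $O(D^{-0.03})$.

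*The correlations.* Since $h$ is an involution and moves $P_k$ by at most $\epsilon$,
$$\big|\mathbb E[Z_j\,h(\mathbf Z)_i]\big|\le2\epsilon+\big|\mathbb E[h(\mathbf Z)_j\,Z_i]\big|\le2\epsilon+2P_k[j\notin J]+\big|\mathbb E[\chi(\mathbf Z)Z_iZ_j]\big| .$$
The last expectation is a product of at least $D-2$ factors $\tanh\theta_{kl}$. As $\|\theta_k\|_2\le1$, one of them has absolute value at most $(D-2)^{-1/2}$. Maximizing over $i$ and averaging over $j$ gives $O(D^{-0.03})$, which is at most $D^{-1/40}$ for large $D$. ∎
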